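# A SHORT CONVERGENCE PROOF FOR TSENG-TYPE METHODS FOR NONMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*In this note, we give one short convergence proof for both Tseng-type algorithms of Li, Zhu and Postolache [U.P.B. Sci. Bull., Series A, 85 (2023), no. 2]. The mapping is continuous, the Minty problem is solvable, and the relaxation parameters lie in a compact subset of $(0,2/(1+\sigma))$, where $\sigma$ is the line search constant. The iterates then converge in norm to a solution whenever they have a norm cluster point, and so always in finite dimensions. The original statement, for every Hilbert space and for relaxation parameters in any compact subset of $(0,2)$, is false. Two examples show that neither of our restrictions can be removed.*

**Keywords:** Minty variational inequality, Tseng's method, backtracking, Fejér monotonicity.

**MSC2020:** 47J20, 47J25, 65K15.

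## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\Gamma\colon H\to H$ is continuous. We seek a point of the set
$$S=\{u\in C:\ \langle \Gamma(u),x-u\rangle\ge 0\ \text{ for all } x\in C\}.$$
No monotonicity is imposed. In its place we assume that the Minty solution set
$$S_D=\{u\in C:\ \langle \Gamma(x),x-u\rangle\ge 0\ \text{ for all } x\in C\}$$
is nonempty.

In 2015, Ye and He [1] obtained convergence of a projection method in $\mathbb R^n$ under this assumption by retaining all the half-spaces generated during the iteration. A cluster point then lies in every half-space, and the distance from the iterates to it is nonincreasing. In 2022, Ye [2] and Dinh, Manh and Thanh [3] used just one selected half-space per iteration. In 2023, Li, Zhu and Postolache [4] combined these devices with a relaxed form of Tseng's method [5, 6]. Their Theorems 3.1 and 3.2 assert strong convergence to a point of $S$ in any Hilbert space, for relaxation parameters $\beta_k\in[a,b]\subset(0,2)$.

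That assertion needs two corrections. First, estimate (10) of [4] multiplies an inequality by $1-\beta_k$, which requires $\beta_k\le1$. Second, the argument following (13) of [4] extracts a norm convergent subsequence from a bounded sequence. Our examples show that the statement itself fails on both counts. We prove it under the following conditions.

- The parameters satisfy $b(1+\sigma)<2$, where $\sigma\in(0,1)$ is the line search constant. This includes every $b\le1$, and the bound is sharp.
- The iterates have a norm cluster point. This is automatic in finite dimensions, and it is clearly necessary for strong convergence.

The main simplification concerns the line search. The analysis in [4] uses monotonicity properties of the projection residual as a function of the step size. It treats termination of the search and optimality of cluster points by two separate arguments, each with its own cases. Residual monotonicity is also the tool in the analyses of related line searches for monotone inclusions in [7] and, recently, [8]. We do not need it. A single lemma, which applies the rejection inequality twice, settles both termination and the case of vanishing step sizes, for feasible and infeasible points alike. Both algorithms are handled together, and the only outside facts used are the basic properties of projections.

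The other ingredients are known. Passing to the limit along rejected steps is the classical backtracking argument, used for this search by Tseng [5]. The use of a cluster point as the reference point is the idea of [1]. The descent estimate and the threshold $2/(1+\sigma)$ occur, for Lipschitz mappings and without the half-spaces, in Boţ, Csetnek and Vuong [6] and Boţ, Sedlmayer and Vuong [9]. Our second example is built on a sequence of Bauschke and Tung [10].

Section 2 records the projection facts. Section 3 contains the algorithms and the whole convergence proof. Section 4 gives the two examples.

## 2. Preliminaries

We write $P_K$ for the projection onto a nonempty closed convex set $K\subset H$, and $\operatorname{dist}(u,K)=\|u-P_Ku\|$. Limits and cluster points refer to the norm unless called weak.

**Lemma 2.1** (see [11, Chapters 3 and 4]). *The mapping $P_K$ is nonexpansive, and the following hold for $u\in H$.*

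(a) *$y=P_Ku$ if and only if $y\in K$ and $\langle u-y,\,y-w\rangle\ge0$ for all $w\in K$.*

(b) *$\|P_Ku-w\|^2\le\|u-w\|^2-\|u-P_Ku\|^2$ for all $w\in K$.*

By (a), for $t>0$ the point $y=P_C(u-t\Gamma(u))$ is the unique point of $C$ such that
$$\Big\langle \Gamma(u)-\frac{u-y}{t},\ x-y\Big\rangle\ge0\qquad\text{for all }x\in C. \tag{1}$$
In particular, $y=u$ if and only if $u\in S$.

## 3. Main results

We call a step size $t>0$ *accepted at $u$* if
$$t\,\|\Gamma(u)-\Gamma(y)\|\le\sigma\|u-y\|,\qquad\text{where } y=P_C(u-t\Gamma(u)), \tag{2}$$
and *rejected at $u$* otherwise. With rule (A) the following scheme is Algorithm 3.1 of [4], and with rule (B) it is Algorithm 3.3 of [4].

**Algorithm 3.1**

**Step 0.** Fix $0<\tilde a<\bar a$, $\theta,\sigma\in(0,1)$, $0<a\le b<2$ and $u_0\in H$. Put $k=0$.

**Step 1.** Pick $\alpha_k^0\in[\tilde a,\bar a]$. Let $\alpha_k$ be the first of $\alpha_k^0,\ \alpha_k^0\theta,\ \alpha_k^0\theta^2,\dots$ that is accepted at $u_k$, and put $\vartheta_k=P_C(u_k-\alpha_k\Gamma(u_k))$. Stop if $\vartheta_k=u_k$.

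**Step 2.** Pick $\beta_k\in[a,b]$ and put
$$d_k=u_k-\vartheta_k-\alpha_k\big(\Gamma(u_k)-\Gamma(\vartheta_k)\big),\qquad z_k=u_k-\beta_kd_k .$$

**Step 3.** Put $h_k=\{x\in H:\langle\Gamma(\vartheta_k),x-\vartheta_k\rangle\le0\}$ and $u_{k+1}=P_{H_k}z_k$, where

- (A) $H_k=h_0\cap\dots\cap h_k$, or
- (B) $H_k$ is one of $h_0,\dots,h_k$ at the greatest distance from $u_k$.

**Step 4.** Increase $k$ by one and repeat from Step 1.

**Remark 3.1.** Let $F=C\cap\bigcap_i h_i$, the intersection being taken over all indices generated. Since $\vartheta_i\in C$, we have $S_D\subset F$. The two rules enter the proof only through the properties
$$F\subset H_k,\qquad \operatorname{dist}(u_k,h_i)\le\operatorname{dist}(u_k,H_k)\quad(i\le k). \tag{3}$$

We begin with the lemma on rejected steps.

**Lemma 3.1.** *Suppose that $x_j\to\bar x$, that $t_j\to0$, and that $t_j>0$ is rejected at $x_j$ for every $j$. Then $\bar x\in S$.*

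*Proof.* Put $y_j=P_C(x_j-t_j\Gamma(x_j))$. By continuity, $y_j\to P_C\bar x$. Rejection means that
$$\sigma\,\frac{\|x_j-y_j\|}{t_j}<\|\Gamma(x_j)-\Gamma(y_j)\|. \tag{4}$$
The right side converges, so it is bounded, and (4) gives $x_j-y_j\to0$. Hence $y_j\to\bar x$ and $\bar x\in C$. The right side therefore tends to $0$, and (4) now gives $(x_j-y_j)/t_j\to0$. Letting $j\to\infty$ in (1) with $(u,y,t)=(x_j,y_j,t_j)$, we obtain $\bar x\in S$. □

It follows that the algorithm is well defined. If $u_k\in S$, the first trial step is accepted, since both sides of (2) vanish. If $u_k\notin S$, Lemma 3.1 with $x_j=u_k$ and $t_j=\alpha_k^0\theta^j$ shows that some trial step is accepted. Finally, $H_k$ is closed and convex, and it contains the nonempty set $S_D$.

**Proposition 3.1.** *Suppose that $b(1+\sigma)<2$, and put $c=a\big(\frac{2}{1+\sigma}-b\big)>0$. At each iteration, $(1-\sigma)\|u_k-\vartheta_k\|\le\|d_k\|$, and for every $w\in F$,*
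$$\|u_{k+1}-w\|^2\le\|u_k-w\|^2-c\|d_k\|^2-\|u_{k+1}-z_k\|^2. \tag{5}$$

*Proof.* Put $r_k=u_k-\vartheta_k$. Acceptance of $\alpha_k$ says that $\|r_k-d_k\|\le\sigma\|r_k\|$. Thus $(1-\sigma)\|r_k\|\le\|d_k\|\le(1+\sigma)\|r_k\|$, and squaring the acceptance inequality gives
$$2\langle d_k,r_k\rangle\ge\|d_k\|^2+(1-\sigma^2)\|r_k\|^2\ge\frac{2}{1+\sigma}\|d_k\|^2 .$$
Since $w\in C\cap h_k$, Lemma 2.1(a) and the definition of $h_k$ yield
$$\langle d_k,\vartheta_k-w\rangle=\langle u_k-\alpha_k\Gamma(u_k)-\vartheta_k,\ \vartheta_k-w\rangle+\alpha_k\langle\Gamma(\vartheta_k),\vartheta_k-w\rangle\ge0 .$$
Together these give $2\langle d_k,u_k-w\rangle\ge\frac{2}{1+\sigma}\|d_k\|^2$, whence
$$\|z_k-w\|^2\le\|u_k-w\|^2-\beta_k\Big(\frac{2}{1+\sigma}-\beta_k\Big)\|d_k\|^2\le\|u_k-w\|^2-c\|d_k\|^2 .$$
As $w\in H_k$, Lemma 2.1(b) gives (5). □

We can now prove the convergence theorem.

**Theorem 3.1.** *Let $\Gamma$ be continuous, $S_D\ne\emptyset$ and $b(1+\sigma)<2$. With either rule, Algorithm 3.1 stops at a point of $S$ or generates a bounded infinite sequence $\{u_k\}$. If this sequence has a cluster point, then it converges in norm to a point of $S$. A cluster point exists whenever the closed bounded subsets of $C$ are compact, in particular whenever $\dim H<\infty$.*

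*Proof.* If the algorithm stops, then $u_k=\vartheta_k\in S$ by (1). Otherwise, summing (5) for some $w\in S_D$ shows that $\{u_k\}$ is bounded, $d_k\to0$ and $u_{k+1}-z_k\to0$. Consequently
$$u_k-\vartheta_k\to0,\qquad u_{k+1}-u_k\to0 .$$
Since $\{\vartheta_k\}$ is a bounded sequence in $C$, the last assertion of the theorem follows.

Let $\bar u$ be a cluster point of $\{u_k\}$. It is also one of $\{\vartheta_k\}$, so $\bar u\in C$. For fixed $i$ and $k\ge i$, (3) and $u_{k+1}\in H_k$ give
$$\operatorname{dist}(u_k,h_i)\le\|u_k-u_{k+1}\|\to0 .$$
Hence $\bar u\in F$. By (5), $\|u_k-\bar u\|$ is nonincreasing, so $u_k\to\bar u$, and then $\vartheta_k\to\bar u$.

If $\inf_k\alpha_k>0$, then $(u_k-\vartheta_k)/\alpha_k\to0$, and passing to the limit in (1) gives $\bar u\in S$. Otherwise, take a subsequence with $\alpha_{k_j}\to0$ and $\alpha_{k_j}<\tilde a$. The preceding trial step $\alpha_{k_j}/\theta$ was rejected at $u_{k_j}$, so $\bar u\in S$ by Lemma 3.1. □

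Algorithms 3.2 and 3.4 of [4] replace the line search by a constant step size. They are covered as well.

**Corollary 3.1.** *Let $\Gamma$ be $L$-Lipschitz with $L>0$, and let $S_D\neq\emptyset$, $0<\lambda<1/L$ and $b(1+\lambda L)<2$. Then the conclusions of Theorem 3.1 hold when Step 1 uses $\alpha_k=\lambda$.*

*Proof.* Take $\sigma=\lambda L$ and $\alpha_k^0=\lambda$. By (2), this step is accepted at every point. □

## 4. Examples

The following examples are not needed for the proof above. Each one satisfies all the hypotheses of Theorems 3.1 and 3.2 of [4] and contradicts their conclusions.

**Example 4.1** (the bound on $b$ is sharp). Let $\sigma\in(0,1)$ and $2/(1+\sigma)\le b<2$. Take
$$H=\mathbb R^2,\qquad C=\{0\}\times[0,\infty),\qquad \Gamma(x,y)=(-x,1),$$
so that $S=S_D=\{(0,0)\}$. Let $\alpha_k^0=\sigma$, $\beta_k=b$ and $u_0=(1,0)$.

Suppose that $u_k=(x,0)$ with $x\ne0$. The first trial step gives $\vartheta_k=(0,0)$, and (2) holds with equality. Then $d_k=(1+\sigma)u_k$ and $h_k=\mathbb R\times(-\infty,0]$, so $z_k\in H_k$. By induction, under either rule,
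$$u_k=\big(1-b(1+\sigma)\big)^k u_0 .$$
The factor is at most $-1$, so the sequence diverges. Since $\Gamma$ is $1$-Lipschitz, the example also applies to the constant step size $\lambda=\sigma$.

**Example 4.2** (failure in infinite dimensions). Let $C=H=L^2(\mathbb R)\oplus\mathbb Re$, where $e$ is a unit vector orthogonal to $L^2(\mathbb R)$. Fix any $\sigma\in(0,1)$, put $\mu=1/(1+\sigma)$, and take $\alpha_k^0=1$ and $a=b=1$. We first prescribe the iterates and then construct $\Gamma$.

Following [10], consider the translated Gaussians $v(t)=\pi^{-1/4}\exp\big(-(\,\cdot\,-2t)^2/2\big)$. They satisfy $\langle v(s),v(t)\rangle=\exp(-(s-t)^2)$ and tend weakly to $0$ as $t\to\infty$. Put
$$\delta_k=\frac1{k+1},\qquad \tau_k=\sum_{i<k}\delta_i,\qquad \rho_k=\exp\Big(-\sum_{i<k}\delta_i^2\Big),\qquad u_k=\rho_kv(\tau_k).$$
Then $u_k\to0$ weakly, while $\|u_k\|=\rho_k$ decreases strictly to $\exp(-\pi^2/6)>0$. Define
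$$g_k=u_k-u_{k+1}\ne0,\qquad \vartheta_k=u_k-\mu g_k=u_{k+1}+(1-\mu)g_k.$$
For $s\ge0$,
$$\langle g_k,v(\tau_{k+1}+s)\rangle=\rho_k\big[\exp(-(s+\delta_k)^2)-\exp(-s^2-\delta_k^2)\big]\le0,$$
with equality at $s=0$. Thus $g_k\perp u_{k+1}$, and
$$\langle g_k,u_j\rangle\le0<\langle g_k,\vartheta_k\rangle<\langle g_k,u_k\rangle\qquad(j>k). \tag{6}$$
The orthogonality also gives $\|u_k\|>\|\vartheta_k\|>\|u_{k+1}\|$.

List the points $0,u_0,\vartheta_0,u_1,\vartheta_1,\dots$ as $q_0,q_1,q_2,\dots$. They are distinct. They have no norm cluster point, because they tend weakly to $0$ while their norms tend to a positive limit. Assign to $q_n$ the vector $\gamma_n$, equal to $-e$ at $0$, to $\mu g_k$ at $u_k$, and to $g_k$ at $\vartheta_k$. By (6) and $g_k\perp e$, we have $\langle\gamma_n,q_n-e\rangle>0$ for all $n$.

Choose $\varepsilon_n\in(0,2^{-n})$ so small that the ball of radius $\varepsilon_n$ about $q_n$ contains no other $q_m$ and satisfies $\langle\gamma_n,x-e\rangle>0$ at each of its points $x$. Put
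$$\Gamma(x)=\sum_{n\ge0}\max\Big\{0,\ 1-\frac{\|x-q_n\|}{\varepsilon_n}\Big\}\,\gamma_n .$$
The sum is locally finite, since $\varepsilon_n\to0$ and $\{q_n\}$ has no cluster point. Hence $\Gamma$ is continuous. Moreover, $\Gamma(q_n)=\gamma_n$ and $\langle\Gamma(x),x-e\rangle\ge0$ for all $x$, so $e\in S_D$.

Now run the algorithm from $u_0$. At $u_k$, the trial step $1$ gives $u_k-\Gamma(u_k)=\vartheta_k\neq u_k$. It is accepted, because
$$\|\Gamma(u_k)-\Gamma(\vartheta_k)\|=(1-\mu)\|g_k\|=\sigma\|u_k-\vartheta_k\|.$$
Then $d_k=g_k$ and $z_k=u_{k+1}$. By (6), this point lies in $h_0\cap\dots\cap h_k$, so Step 3 leaves it unchanged. Both rules therefore generate the prescribed sequence.

This sequence does not converge in norm. Its weak limit $0$ is not a solution either, since $C=H$ and $\Gamma(0)=-e\ne0$.

## 5. Conclusions

For a continuous mapping with a Minty solution, one lemma on rejected steps and one descent inequality prove that both algorithms of [4] converge to a solution, provided that $b(1+\sigma)<2$ and the iterates have a norm cluster point. The second condition always holds in finite dimensions. The first cannot be weakened even in the plane, and without the second even weak convergence to a solution can fail.
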